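# Random stepsizes in the accelerated proximal gradient method with vanishing momentum: saddle avoidance and exact rates for smooth problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Wang and Xu [Carpathian J. Math., 34 (2018)] modified a safeguarded accelerated proximal gradient (APG) method by letting the stepsizes vary and taking the momentum $1/(k+1)$. We ask what variable stepsizes can guarantee that a constant one cannot. Let the objective be $C^2$ with $L$-Lipschitz gradient and no nonsmooth term, and draw the stepsizes independently from a bounded density on any interval $[a,b]\subset(0,1/L)$. We prove that, almost surely, the method started from rest at almost any point does not converge to a strict saddle point. This fails on a suitable function for each constant stepsize in $(2/(3L),1/L)$. In the same smooth setting we bound the number of rejected extrapolations. We also find the almost sure asymptotics of the iterates at a nondegenerate minimizer near which the Hessian is Lipschitz: the momentum improves the rate of the gradient method by an explicit power of $k$.

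*2020 Mathematics Subject Classification.* 90C26, 90C30, 65K05.

*Key words and phrases.* accelerated proximal gradient method, random stepsizes, strict saddle point, vanishing momentum, Kurdyka-Łojasiewicz property.

## 1. INTRODUCTION

Our starting point is the composite problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+g(x),\tag{1.1}$$

in which $f$ has an $L$-Lipschitz gradient and $g$ is proper and lower semicontinuous. Neither function needs to be convex.

The APG method analyzed by Li, Zhou, Liang and Varshney [9] follows each proximal gradient step by an extrapolation with momentum $k/(k+3)$. The extrapolated point is kept only if it lowers $F$. Wang and Xu [14] let the stepsizes vary in an interval $[a,b]\subset(0,1/L)$ and reduced the momentum to $1/(k+1)$. Under the Kurdyka-Łojasiewicz (KL) property they proved convergence with finite length to a critical point.

Their conclusion is the same for all admissible stepsizes, constant or not. It is natural to ask whether varying the stepsizes gives any additional guarantee. We show that it does, and that the guarantee is second-order criticality of the limit.

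The gradient method with constant stepsize below $1/L$ avoids strict saddle points from almost every initial point [8]. Muşat and Boumal [10, 11] extended this to a line search and to prescribed variable stepsizes. Chen, Li and Lu [4] used random stepsizes for the same purpose in coordinate descent.

With momentum, the state is a pair $(x_k,x_{k-1})$, and the usual start from rest, $x_{-1}=x_0$, lies in a null set of pairs. O'Neill and Wright [13] pointed out this obstacle and got around it by perturbing $x_{-1}$; Chae and Kim [3] also use a one-time perturbation. The closest result known to us is due to Dixit, Gürbüzbalaban and Bajwa [6]. It allows time-varying momentum and holds for almost every constant stepsize and almost every *pair* $(x_0,x_{-1})$. None of these results covers a momentum method started from rest, and none allows a function-value test.

We treat the method of [14] as it stands, for $g=0$ and $f\in C^2$, and prove three things.

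1. The number of rejected extrapolations is bounded in terms of $a$, $b$ and $L$ alone.
2. For independent stepsizes with bounded densities, the method almost surely avoids strict saddle points from almost every $x_0$. The saddle points may be degenerate and nonisolated. The interval $[a,b]$ may be arbitrarily short, and the randomness may even die out slowly.
3. For such stepsizes and starting points, at a nondegenerate minimizer with locally Lipschitz Hessian, the error has an exact asymptotic form with a nonzero leading coefficient.

Two examples show that the second statement can fail for a fixed sequence of stepsizes, and that it can fail for all stepsizes when $g$ is polyhedral. Our proofs need the momentum to tend to zero, so they do not apply to the choice $k/(k+3)$. We do not treat smooth nonzero $g$.

The main difficulty is that the map $x_0\mapsto x_k$ may collapse a direction, either in finitely many steps or superexponentially as $k\to\infty$. We find a combination of two successive Jacobians whose determinant is multiplied, at each step, by a polynomial in the new stepsize with constant term $1$. Such a polynomial is rarely small, so the determinant cannot decay as fast as a collapse would require. This is Lemma 2.3.

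The other ingredients are familiar. Determinants that are polynomial in the stepsize are used in [10], and the combination of Jacobians comes from a standard change of variables for the heavy ball method [7]. Lemma 2.1 is an estimate of Cartan type, Lemma 2.4 is the invariant cone argument of Hadamard and Perron, and Lemma 2.5 is in the spirit of [2].

## 2. PRELIMINARIES

Throughout this section $f\in C^2(\mathbb R^d)$, $\|\nabla^2f(x)\|\le L$ for all $x$, and $0<a<b<1/L$. We put $\rho:=1-bL\in(0,1)$. If $H$ is symmetric, $\|H\|\le L$ and $\lambda\in[a,b]$, then

$$\rho\|v\|\le\|(I-\lambda H)v\|\le2\|v\|,\qquad v\in\mathbb R^d.\tag{2.2}$$

A *null set* is a set of Lebesgue measure zero.

### 2.1. Strict Saddle Points.

**Definition 2.1.** A point $\bar x$ with $\nabla f(\bar x)=0$ is a *strict saddle point* if $\nabla^2f(\bar x)$ has a negative eigenvalue. Otherwise it is a *second-order critical point*. It is a *nondegenerate minimizer* if $\nabla^2f(\bar x)$ is positive definite.

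Nondegenerate minimizers are isolated critical points, so there are at most countably many. We refer to [1] for the definition of KL functions, which include all proper lower semicontinuous semialgebraic functions. The KL property is used only through Theorem 3.1 below.

### 2.2. Two Elementary Lemmas.

**Lemma 2.1.** *Let $\lambda$ be a random variable with values in $[a,b]$ and density at most $\kappa$. Then, for every real $d\times d$ matrix $M$,*

$$\mathbb E\,|\det(I-\lambda M)|^{-1/(2d)}\le4\sqrt{db\kappa}.$$

*Proof.* For $m\in\mathbb C$ and $\varepsilon>0$ we have $\mathbb P(|1-\lambda m|\le\varepsilon)\le4b\kappa\varepsilon$. This is trivial if $\varepsilon>1/2$, because $b\kappa\ge1$. If $\varepsilon\le1/2$, the event forces $|m|\ge1/(2b)$ and hence $|\lambda-1/m|\le2b\varepsilon$, which gives the bound.

The determinant is the product of the numbers $1-\lambda m$ over the $d$ eigenvalues $m$ of $M$. Therefore $\mathbb P(|\det(I-\lambda M)|\le\varepsilon^d)\le A\varepsilon$ with $A=4db\kappa$. The expectation is thus at most $\int_0^\infty\min\{1,As^{-2}\}\,ds=2\sqrt A$. $\square$

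**Lemma 2.2.** *Let $c>0$, $C\ge0$ and $0\le\varepsilon_k\to0$. Suppose that $s_k\ge0$ and*

$$s_{k+1}\le(c+\varepsilon_k)s_k+\varepsilon_ks_{k-1}+Cc^k$$

*for all large $k$. Then $s_k=O(\theta^k)$ for every $\theta>c$.*

*Proof.* Take $K$ so large that, for $k\ge K$, the hypothesis holds and $c+\varepsilon_k+\varepsilon_k/\theta\le(c+\theta)/2$. Take $B\ge2C/(\theta-c)$ such that $s_k\le B\theta^k$ for $k=K-1,K$. By induction this bound holds for all $k\ge K$. $\square$

### 2.3. Recursions with Prescribed Momentum.

Fix a sequence $(\alpha_k)_{k\ge0}$ in $[0,1]$ with $\alpha_k\to0$. For stepsizes $\lambda_k\in[a,b]$ and $x_{-1}=x_0$, consider

$$y_{k+1}=x_k+\alpha_k(x_k-x_{k-1}),\qquad x_{k+1}=y_{k+1}-\lambda_{k+1}\nabla f(y_{k+1}),\qquad k\ge0.\tag{2.3}$$

Each $x_k$ is a $C^1$ function of $x_0$. The Jacobians $J_k:=\partial x_k/\partial x_0$ satisfy $J_{-1}=J_0=I$ and

$$Y_{k+1}:=J_k+\alpha_k(J_k-J_{k-1}),\qquad J_{k+1}=(I-\lambda_{k+1}H_{k+1})Y_{k+1},\tag{2.4}$$

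where $H_{k+1}:=\nabla^2f(y_{k+1})$. By (2.2) and induction, $\|J_k\|\le6^k$ for $k\ge0$.

**Definition 2.2.** The point $x_0$ is *regular* for $(\lambda_k)$ if, for all large $k$, the matrix $J_k$ is invertible and $\|J_{k-1}J_k^{-1}\|\le2/\rho$.

**Lemma 2.3.** *Let the $\lambda_k$ be independent random variables with values in $[a,b]$ and densities at most $\kappa_k$, where $\kappa_k^d\alpha_k\to0$. Then each fixed $x_0$ is almost surely regular. Consequently, almost surely, the nonregular points form a null set.*

*Proof.* **Step 1: a lower bound for a determinant.** Put

$$t_k:=\alpha_k+\alpha_k\alpha_{k+1}+\alpha_k\alpha_{k+1}\alpha_{k+2}+\cdots,\qquad Z_k:=J_k+t_k(J_k-J_{k-1}).$$

Since $\alpha_k\to0$, the sequence $(t_k)$ is finite and bounded. Moreover $t_k=\alpha_k(1+t_{k+1})$ and $Z_0=I$. From (2.4) we obtain

$$Z_{k+1}=J_k+(1+t_{k+1})(J_{k+1}-J_k)=Z_k-\lambda_{k+1}(1+t_{k+1})H_{k+1}Y_{k+1}.$$

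If $Z_k$ is invertible, it follows that

$$\det Z_{k+1}=\det Z_k\cdot\det(I-\lambda_{k+1}M_k),\qquad M_k:=(1+t_{k+1})Z_k^{-1}H_{k+1}Y_{k+1}.$$

Both $Z_k$ and $M_k$ depend only on $\lambda_1,\dots,\lambda_k$. We may therefore condition on these variables and apply Lemma 2.1, which needs no bound on $M_k$. By induction, every $Z_k$ is almost surely invertible and

$$\mathbb E\,|\det Z_k|^{-1/(2d)}\le\prod_{j=1}^k4\sqrt{db\kappa_j}.$$

By Markov's inequality, $|\det Z_k|^{-1/(2d)}$ exceeds $2^k$ times this bound with probability at most $2^{-k}$. The Borel-Cantelli lemma shows that, almost surely,

$$|\det Z_k|\prod_{j=1}^k(64db\kappa_j)^d\ge1\quad\text{for all large }k.\tag{2.5}$$

We fix a realization satisfying (2.5) and show that $x_0$ is regular.

**Step 2: slow vectors stay slow.** Choose $K\ge1$ such that $\alpha_k\le\rho/6$ for $k\ge K$. Call a unit vector $h$ *slow at time $k$* if

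$$\alpha_k\|(J_k-J_{k-1})h\|<\tfrac12\|J_kh\|.$$

In that case $J_kh\ne0$, and (2.2) and (2.4) give

$$\|J_{k+1}h\|\ge\rho\|Y_{k+1}h\|>\tfrac\rho2\|J_kh\|.\tag{2.6}$$

Hence $\|(J_{k+1}-J_k)h\|<(3/\rho)\|J_{k+1}h\|$. So a vector that is slow at a time $k\ge K$ is also slow at time $k+1$.

**Step 3: every vector becomes slow.** Suppose that a unit vector $h$ is slow at no time $k\ge K$. Then $\|J_kh\|\le2\alpha_k(\|J_kh\|+\|J_{k-1}h\|)$, and so

$$\|J_kh\|\le3\alpha_k\|J_{k-1}h\|,\qquad k\ge K.$$

For these $k$ we have $t_k\le2\alpha_k\le1/3$. Consequently

$$\|Z_kh\|\le(1+t_k)\|J_kh\|+t_k\|J_{k-1}h\|\le6\alpha_k\|J_{k-1}h\|\le C\prod_{j=K}^k3\alpha_j,$$

with $C$ independent of $k$. Also $|\det Z_k|\le\|Z_kh\|\,\|Z_k\|^{d-1}$ and $\|Z_k\|=O(6^k)$. The left side of (2.5) is therefore at most a constant times

$$\prod_{j=K}^k\Big(3\cdot6^{d-1}(64db)^d\,\kappa_j^d\alpha_j\Big).$$

This product tends to $0$, contradicting (2.5).

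The sets of unit vectors that are slow at time $k\ge K$ are thus relatively open, increase with $k$, and cover the unit sphere. By compactness one of them is the whole sphere. From that time on, (2.6) holds for every unit vector, so $x_0$ is regular.

Finally, $J_k$ is continuous in $(x_0,\lambda_1,\dots,\lambda_k)$. Hence regularity is a Borel condition on the pair $(x_0,(\lambda_k))$, and the last assertion follows from Fubini's theorem. $\square$

### 2.4. Behavior Near a Limit Point.

In this subsection $(\lambda_k)$ is any fixed sequence in $[a,b]$, and $(x_k)$ is given by (2.3). For $\nu<1/b$ we write

$$\Pi_k(\nu):=\prod_{j=1}^k(1-\lambda_j\nu).$$

Given $\bar x\in\mathbb R^d$, let $H:=\nabla^2f(\bar x)$ and let $\mu$ be the smallest eigenvalue of $H$. Let $P$ be the orthogonal projection onto the corresponding eigenspace, and put $Q:=I-P$.

**Lemma 2.4.** *Let $\bar x\in\mathbb R^d$ and $\mu<\nu<1/b$. There is $r>0$ such that the set $E$ of regular points $x_0$ satisfying*

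$$\|x_k-\bar x\|<r\ \text{ for all large }k,\qquad\|x_k-\bar x\|=O(\Pi_k(\nu)),$$

*is a null set.*

*Proof.* Decreasing $\nu$ only enlarges $E$. So we may assume that $1-b\nu\ge\rho/2$ and that all eigenvalues of $H$ other than $\mu$ are at least $\nu$. Put $p_k:=1-\lambda_k\nu\in[\rho/2,2]$ and $\eta:=a(\nu-\mu)$. Then $1-\lambda_k\mu\ge p_k+\eta$. Choose $r$ so that

$$b\|\nabla^2f(x)-H\|\le\eta/16\quad\text{whenever }\|x-\bar x\|\le3r.$$

Let $K$ be so large that $8\alpha_k/\rho\le\eta/16$ for $k\ge K$. Let $E_K$ be the set of $x_0\in E$ such that $\|x_k-\bar x\|<r$ for all $k\ge K-1$, $J_K$ is invertible, and $\|J_{K-1}J_K^{-1}\|\le2/\rho$. The set $E$ is the union of these sets, so it suffices to show that each $E_K$ is null.

By the inverse function theorem, each point of $E_K$ has an open neighborhood $U$ with two properties: the map $x_0\mapsto x_K$ is a $C^1$ diffeomorphism of $U$ onto a ball, and on that ball $x_{K-1}$ is a $(3/\rho)$-Lipschitz function of $x_K$. Countably many such neighborhoods cover $E_K$.

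Take distinct $x_0,x_0'\in E_K\cap U$ and put $\xi_k:=x_k-x_k'$, so that $\xi_K\ne0$. We claim that $\|P\xi_K\|<\|Q\xi_K\|$. If not, then

$$\|Q\xi_k\|\le\|P\xi_k\|,\qquad\|\xi_{k-1}\|\le(3/\rho)\|\xi_k\|\tag{2.7}$$

holds for $k=K$. Assume (2.7) for some $k\ge K$. Let $\bar H$ be the mean of $\nabla^2f$ over the segment $[y_{k+1},y_{k+1}']$, which lies within distance $3r$ of $\bar x$. Then

$$\xi_{k+1}=(I-\lambda_{k+1}H)\xi_k+\zeta_k,$$

where

$$\zeta_k:=\lambda_{k+1}(H-\bar H)\xi_k+\alpha_k(I-\lambda_{k+1}\bar H)(\xi_k-\xi_{k-1}).$$

By (2.2) and (2.7),

$$\|\zeta_k\|\le\Big(\frac\eta{16}+\frac{8\alpha_k}\rho\Big)\|\xi_k\|\le\frac\eta4\|P\xi_k\|.$$

It follows that

$$\|P\xi_{k+1}\|\ge\big(p_{k+1}+\tfrac34\eta\big)\|P\xi_k\|,\qquad\|Q\xi_{k+1}\|\le\big(p_{k+1}+\tfrac14\eta\big)\|P\xi_k\|.$$

In particular $\|\xi_{k+1}\|\ge\frac\rho2\|P\xi_k\|\ge\frac\rho3\|\xi_k\|$, and (2.7) holds for $k+1$.

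By induction, $\|P\xi_k\|/\Pi_k(\nu)$ is positive and grows by a factor of at least $1+3\eta/8$ at every step $k\ge K$. This is impossible, since $\|\xi_k\|=O(\Pi_k(\nu))$. The claim is proved.

The claim shows that the image of $E_K\cap U$ under $x_0\mapsto x_K$ is a Lipschitz graph over a subset of the range of $Q$. That range has dimension less than $d$. So the image is a null set, and therefore so is $E_K\cap U$. $\square$

**Lemma 2.5.** *Assume that $\sum_k\alpha_k^2<\infty$ and that $x_k\to\bar x$, where $\bar x$ is a nondegenerate minimizer near which $\nabla^2f$ is Lipschitz. Then there is a vector $w$ with $Hw=\mu w$ such that*

$$x_k-\bar x=\exp\Big(-\sum_{j=1}^{k-1}\frac{\alpha_j\lambda_j\mu}{1-\lambda_j\mu}\Big)\,\Pi_k(\mu)\,\big(w+o(1)\big).$$

*If $w=0$, then $\|x_k-\bar x\|=O(\Pi_k(\nu))$ for some rational $\nu\in(\mu,1/b)$.*

*Proof.* Put $q_k:=1-\lambda_k\mu\in[\rho,1-a\mu]$ and

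$$u_k:=\frac{x_k-\bar x}{\Pi_k(\mu)},\qquad\tilde u_k:=\frac{y_{k+1}-\bar x}{\Pi_k(\mu)}=(1+\alpha_k)u_k-\frac{\alpha_k}{q_k}u_{k-1}.$$

Taylor's formula gives, for large $k$,

$$u_{k+1}=q_{k+1}^{-1}(I-\lambda_{k+1}H)\tilde u_k+R_k,\qquad\|R_k\|\le C\|y_{k+1}-\bar x\|\,\|\tilde u_k\|=C\,\Pi_k(\mu)\|\tilde u_k\|^2.\tag{2.8}$$

The matrix in (2.8) has norm $1$, and $y_k\to\bar x$. By Lemma 2.2, $u_k=O(\theta^k)$ for every $\theta>1$. Hence $R_k=O(c^k)$ for every $c>1-a\mu$.

If $Q\ne0$ and $\mu_2$ is the next eigenvalue of $H$, the matrix in (2.8) has norm at most $1-a(\mu_2-\mu)$ on the range of $Q$. Fix numbers $c<\theta<\theta_1<1$, with $c$ larger than this bound and than $1-a\mu$. Lemma 2.2 yields

$$Qu_k=O(\theta^k).\tag{2.9}$$

The remaining component $s_k:=Pu_k$ satisfies

$$s_{k+1}=(1+\alpha_k)s_k-\frac{\alpha_k}{q_k}s_{k-1}+O(c^k).$$

Choose $K$ with $\alpha_k\le\rho/4$ for $k\ge K$, and define

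$$\sigma_K:=1,\qquad\sigma_{k+1}:=1+\alpha_k-\frac{\alpha_k}{q_k\sigma_k},\qquad\Lambda_k:=\prod_{j=K}^k\sigma_j.$$

By induction, $\frac12\le1-2\alpha_k/\rho\le\sigma_{k+1}\le1$. Consequently $\Lambda_k\le1$, $\Lambda_k^{1/k}\to1$, and

$$\log\sigma_{k+1}=-\frac{\alpha_k\lambda_k\mu}{1-\lambda_k\mu}+O(\alpha_k^2+\alpha_{k-1}^2).$$

So the ratio of $\Lambda_k$ to the exponential factor in the lemma tends to a positive finite limit.

The differences $\delta_k:=s_k-\sigma_ks_{k-1}$ satisfy

$$\delta_{k+1}=\frac{\alpha_k}{q_k\sigma_k}\delta_k+O(c^k),$$

so $\delta_k=O(\theta^k)$ by Lemma 2.2. Therefore

$$\frac{s_k}{\Lambda_k}-\frac{s_{k-1}}{\Lambda_{k-1}}=\frac{\delta_k}{\Lambda_k}=O(\theta_1^k).$$

Together with (2.9), this gives $u_k/\Lambda_k=w'+O(\theta_1^k)$ for some $w'$ in the range of $P$. The expansion follows, with $w$ a positive multiple of $w'$.

If $w=0$, then $\|x_k-\bar x\|=O(\theta_1^k\Pi_k(\mu))$. For rational $\nu>\mu$ close enough to $\mu$ we have

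$$\frac{1-\lambda_j\nu}{q_j}\ge1-\frac{b(\nu-\mu)}\rho\ge\theta_1\quad\text{for all }j.$$

This proves the last assertion. $\square$

## 3. MAIN RESULTS

We return to problem (1.1). The following is Algorithm 2 of [14], written with a general momentum sequence. The choice made in [14] is $\beta_k=1/(k+1)$.

---

**Algorithm 1** (APG with variable stepsizes)

**Input:** $y_1=x_0$, momenta $\beta_k\in[0,1]$, stepsizes $\lambda_k\in[a,b]$, where $0<a<b<1/L$

**for** $k=1,2,\dots$ **do**

&emsp; $x_k\in\operatorname{prox}_{\lambda_kg}(y_k-\lambda_k\nabla f(y_k))$

&emsp; $v_k=x_k+\beta_k(x_k-x_{k-1})$

&emsp; **if** $F(v_k)<F(x_k)$ **then** $y_{k+1}=v_k$ **else** $y_{k+1}=x_k$

**end for**

---

We say that step $k$ is *rejected* if $y_{k+1}\ne v_k$. The known convergence result is as follows.

**Theorem 3.1.** [14, Theorem 3.2] *Let $\nabla f$ be $L$-Lipschitz, let $g$ be proper and lower semicontinuous, and let $F$ be bounded below with bounded sublevel sets. Let $\beta_k=1/(k+1)$. Then the sequence $(x_k)$ of Algorithm 1 is bounded and its cluster points are critical for $F$. If $F$ is also a KL function, then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $(x_k)$ converges to a critical point.*

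Our main result identifies the limit more precisely and describes how it is approached. It needs neither the KL property nor bounded sublevel sets.

**Theorem 3.2.** *Let $g=0$, let $f\in C^2(\mathbb R^d)$ have an $L$-Lipschitz gradient, and let $(\beta_k)$ be a fixed sequence in $[0,1]$ tending to $0$. Put $\rho=1-bL$.*

(i) *Suppose that $\beta_k\le a\rho^2/(10b)$ for all $k\ge k_0$. Then, for every $x_0$ and all stepsizes in $[a,b]$, at most one step $k\ge k_0$ is rejected.*

*Assume in addition that the $\lambda_k$ are independent random variables with densities at most $\kappa_k$, where*

$$\kappa_k^d\,\beta_k\to0.\tag{3.10}$$

*Then for almost every realization of $(\lambda_k)$ there is a null set $N\subset\mathbb R^d$ such that the following hold for all $x_0\notin N$.*

(ii) *The sequence $(x_k)$ does not converge to a strict saddle point.*

(iii) *Suppose that $\sum_k\beta_k^2<\infty$ and that $(x_k)$ converges to a nondegenerate minimizer $\bar x$ near which $\nabla^2f$ is Lipschitz. Let $\mu$ be the smallest eigenvalue of $\nabla^2f(\bar x)$. Then there is a corresponding eigenvector $w\ne0$ such that*

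$$x_k-\bar x=\exp\Big(-\sum_{j=1}^{k-1}\frac{\beta_j\lambda_j\mu}{1-\lambda_j\mu}\Big)\prod_{j=1}^k(1-\lambda_j\mu)\;\big(w+o(1)\big).\tag{3.11}$$

*Proof.* Put $\alpha_k:=0$ if step $k$ is rejected and $\alpha_k:=\beta_k$ otherwise, with $\alpha_0:=0$. Then $(x_k)$ satisfies (2.3).

(i) Let $D_k:=x_{k-1}-x_k$ and $e_k:=y_k-x_k=\lambda_k\nabla f(y_k)$. Then

$$D_{k+1}=e_{k+1}+\alpha_kD_k,\qquad\|\lambda_k\nabla f(x_k)-e_k\|\le(1-\rho)\|e_k\|.\tag{3.12}$$

Consider the condition

$$\|D_k-e_k\|\le\tfrac\rho4\|e_k\|.\tag{3.13}$$

If step $k$ is rejected, then $D_{k+1}=e_{k+1}$, so (3.13) holds at $k+1$. It is therefore enough to prove the following: if (3.13) holds at some $k\ge k_0$, then step $k$ is not rejected and (3.13) holds at $k+1$.

From (3.12) and (3.13) we get

$$\|D_k\|\le\tfrac54\|e_k\|,\qquad\rho\|e_k\|\le\lambda_k\|\nabla f(x_k)\|\le2\|e_k\|,$$

and

$$\lambda_k\langle\nabla f(x_k),D_k\rangle\ge\rho\|e_k\|^2-2\cdot\tfrac\rho4\|e_k\|^2=\tfrac\rho2\|e_k\|^2.$$

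Since $v_k=x_k-\beta_kD_k$ and $\lambda_kL<1$, the descent inequality for $f$ yields

$$\lambda_k\big(f(v_k)-f(x_k)\big)\le-\beta_k\lambda_k\langle\nabla f(x_k),D_k\rangle+\tfrac12\beta_k^2\|D_k\|^2\le-\beta_k\big(\tfrac\rho2-\beta_k\big)\|e_k\|^2.$$

The right side is negative unless $\beta_ke_k=0$, and in that case $v_k=x_k$. Either way $y_{k+1}=v_k$.

Next,

$$\lambda_k\|\nabla f(v_k)\|\ge\big(\rho-\tfrac54\beta_k\big)\|e_k\|\ge\tfrac78\rho\|e_k\|,$$

so $\|e_{k+1}\|\ge\frac{7a\rho}{8b}\|e_k\|$. It follows that

$$\|D_{k+1}-e_{k+1}\|=\beta_k\|D_k\|\le\frac{a\rho^2}{8b}\|e_k\|\le\frac\rho7\|e_{k+1}\|.$$

This gives (3.13) at $k+1$ and proves (i).

Let $\mathcal A$ be the set of sequences $\alpha$ such that $\alpha_0=0$, $\alpha_k\in\{0,\beta_k\}$ for all $k\ge1$, and $\alpha_k=\beta_k$ for all large $k$. This set is countable and does not depend on $x_0$ or on the stepsizes. By (i), every run of the algorithm is a run of (2.3) for some $\alpha\in\mathcal A$.

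It therefore suffices to prove (ii) and (iii) for the recursion (2.3) with one fixed $\alpha\in\mathcal A$. By (3.10) and Lemma 2.3, almost surely the nonregular points form a null set. Fix such a realization of $(\lambda_k)$.

(ii) At a strict saddle point $\bar x$ we have $\mu<0$. So Lemma 2.4 applies with $\nu=0$, for which $\Pi_k(\nu)=1$. It provides an open ball about $\bar x$ in which the iterates eventually remain only for a null set of regular points $x_0$. By Lindelöf's theorem, countably many of these balls cover the set of strict saddle points. A sequence converging to a strict saddle point eventually remains in one of them. This proves (ii).

(iii) Lemma 2.5 gives (3.11), possibly with $w=0$. Here replacing $\alpha_j$ by $\beta_j$ changes only finitely many terms of the sum, which rescales $w$ by a positive number. If $w=0$, then $\|x_k-\bar x\|=O(\Pi_k(\nu))$ for some rational $\nu\in(\mu,1/b)$. There are only countably many pairs $(\bar x,\nu)$. For each of them, Lemma 2.4 confines the regular points $x_0$ with this behavior to a null set. $\square$

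For the momentum of [14] the result takes a simple form.

**Corollary 3.1.** *Let $g=0$, and let $f\in C^2(\mathbb R^d)$ be a KL function with $L$-Lipschitz gradient and bounded sublevel sets. Let $\beta_k=1/(k+1)$, and let the $\lambda_k$ be independent and identically distributed with a bounded density on $[a,b]$.*

*Then at most $10b/(a(1-bL)^2)$ steps are rejected. Almost surely, for almost every $x_0$, the sequence $(x_k)$ converges with finite length to a second-order critical point $\bar x$. If $\bar x$ is a nondegenerate minimizer near which $\nabla^2f$ is Lipschitz, then, with $\mu$ as in Theorem 3.2 and some $w\ne0$,*

$$x_k-\bar x=k^{-\gamma}\prod_{j=1}^k(1-\lambda_j\mu)\,\big(w+o(1)\big),\qquad\gamma:=\mathbb E\,\frac{\lambda_1\mu}{1-\lambda_1\mu}.$$

*Proof.* For the number of rejections, take $k_0=\lfloor10b/(a\rho^2)\rfloor$ in Theorem 3.2(i). Convergence to a second-order critical point follows from Theorems 3.1 and 3.2(ii).

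The variables $c_j:=\lambda_j\mu/(1-\lambda_j\mu)$ are independent and bounded, with mean $\gamma$. By Kolmogorov's criterion, the series $\sum_j(c_j-\gamma)/(j+1)$ converges almost surely. This holds simultaneously for the countably many nondegenerate minimizers. The exponential factor in (3.11) is then asymptotic to a positive multiple of $k^{-\gamma}$. $\square$

**Remark 3.1.** Taking $\beta_k\equiv0$ in Theorem 3.2(iii) gives the same expansion for the gradient method, without the factor $k^{-\gamma}$. So at such a minimizer the momentum $1/(k+1)$ leaves the exponential rate unchanged and gains exactly this power of $k$.

**Remark 3.2.** Condition (3.10) allows the stepsizes to converge. For $\beta_k=1/(k+1)$, one may draw $\lambda_k$ uniformly from $[a,\,a+(b-a)k^{-s}]$ for any $0\le s<1/d$.

We close with two examples, both for $\beta_k=1/(k+1)$. The first shows that "almost every realization" in Theorem 3.2(ii) cannot be replaced by "every realization".

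**Example 3.1.** Let $2/(3L)<\lambda_1<1/L$, and let the other stepsizes be arbitrary. Put $m:=2/(3\lambda_1)<L$. Let $f:\mathbb R\to\mathbb R$ be the even $C^2$ function with $f(0)=0$ whose second derivative equals $m$ on $[1,\infty)$ and, on $[0,1]$, is the piecewise linear interpolant of

$$f''(0)=-m,\qquad f''(\varepsilon)=m,\qquad f''\Big(\frac{1+\varepsilon}2\Big)=m+\frac{2m\varepsilon}{1-\varepsilon},\qquad f''(1)=m.$$

Then $\int_0^1f''=m$, so $f'(x)=mx$ for $|x|\ge1$. As $\varepsilon\to0$ we have $f(1)\to m/2$. For small $\varepsilon>0$, therefore, $|f''|\le L$ and $f(x)>0$ for $|x|\ge1$. The function $f$ is coercive and semialgebraic, and $0$ is a local maximizer with $f''(0)<0$.

Let $g=0$ and $|x_0|\ge9$. Then $x_1=x_0/3$ and $v_1=0$. This point is accepted, so $x_2=0$. The next point $v_2=-x_0/9$ is rejected, and $x_k=0$ for all $k\ge2$. Thus every start outside $(-9,9)$ ends at the local maximizer.

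In particular, Theorem 3.2(ii) fails for each constant stepsize in $(2/(3L),1/L)$, and for random stepsizes whose first term has an atom there. We have not tried to optimize the number $2/3$.

The second example shows that no choice of stepsizes gives the conclusion for all convex $g$. The obstruction is that proximal mappings need not be injective; compare [5, 12].

**Example 3.2.** On $\mathbb R^2$ let

$$f(u,z)=L\big(\cos u+\tfrac14z^2\big),\qquad g(u,z)=\max\{|u|+z-1,\,0\}.$$

Then $\nabla f$ is $L$-Lipschitz and $F$ is coercive. Near the origin $F=f$, and the origin is a strict saddle point of $f$.

Let $\lambda\in[a,b]$. If $|p|\le\lambda$ and $q>1+\lambda$, then $\operatorname{prox}_{\lambda g}(p,q)=(0,q-\lambda)$. Hence a proximal gradient step sends any $(u,z)$ with $|u|\le a/2$ and $z>2+2b$ to a point $(0,z')$ with $z/2-b\le z'\le z$.

Take $x_0=(u_0,z_0)$ with $|u_0|<a/2$ and $z_0>8+14b$. Then $x_1$ lies on the axis $u=0$. Whichever point is selected as $y_2$, its first coordinate has modulus at most $a/2$, and its second is at least $z_0/4-3b/2>2+2b$. So $x_2$ also lies on the axis. By symmetry in $u$, so do all later iterates.

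The origin is the only critical point of $F$ on this axis. By Theorem 3.1, $x_k\to(0,0)$. This holds on an open set of initial points, for every sequence of stepsizes in $[a,b]$.
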